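\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,times,xspace}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\def\eps{\varepsilon}
\def\opt{\mathrm{OPT}}
\def\conv{\operatorname{conv}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\halv}{{\sc Halving}\xspace}
\newcommand{\setcover}{{\sc Set Cover}\xspace}

\title{On Halving Point Sets with and without Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \halv we are given $m$ finite point sets in $\R^d$, and we seek the fewest hyperplanes such that no cell of their arrangement contains more than half of any set. Chekuri, Quanrud and Zhang \cite{CQZ} gave a bicriteria $O(\log m)$-approximation, in which a cell may contain a larger constant fraction, and asked whether this slack can be removed. We show that in fixed dimension it can, but at a price. With any fixed slack the ratio improves to $O(\log\opt)$. Without slack we obtain $(1+\delta)\ln m+O(\log\opt)$ for every fixed $\delta>0$. Both algorithms are randomized.

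Our main results are lower bounds for the problem without slack. In $\R^3$ we give an approximation-preserving reduction from general \setcover. It shows that the ratio $(1-\delta)\ln m$ is NP-hard even when $\opt\le m^\delta$, and that the ratio $2^{(\log\opt)^{1-\delta}}$ is impossible under the Exponential Time Hypothesis. In the plane we rule out the ratios $o(\log m)$ and $(\log\opt)^{2-\delta}$ unless NP has quasi-polynomial time algorithms.
\end{abstract}

\section{Introduction}
\halv is a covering problem that grew out of the Ham-Sandwich theorem. The input consists of finite sets $P_1,\ldots,P_m\subset\R^d$, which may overlap. Each has at least two points, and there are $n$ points in all. A solution is a collection of hyperplanes that avoid the points, such that every cell of their arrangement contains at most $|P_i|/2$ points of $P_i$ for every $i$. Any hyperplane may be used. The size $\opt$ of a smallest solution is at most $2m$, and it can be far smaller. Har-Peled and Jones \cite{HJ} introduced the problem and gave a greedy $O(\log(mn))$-approximation that runs in polynomial time for fixed $d$. They asked whether the geometry allows a better ratio.

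\paragraph{Bicriteria approximation:} A collection of hyperplanes has \emph{slack} $\eps$ if every cell contains at most $(1/2+\eps)|P_i|$ points of each $P_i$. Its size is still compared with $\opt$. As an application of their algorithm for multiple submodular covering constraints, Chekuri, Quanrud and Zhang \cite[Section 4.1]{CQZ} obtained the ratio $O(\log m)$ with a constant slack less than $1/2$. They asked for classes of submodular constraints that admit uni-criteria algorithms, and singled out this problem as a candidate.

\paragraph{Ratios in terms of the optimum:} Covering problems of bounded VC-dimension have $O(\log\opt)$-approximations \cite{BG}. An example is the problem of separating all pairs of points by lines \cite{HJsep}. In \halv one must cut the convex hull of every majority subset of every $P_i$, and the resulting set system has unbounded VC-dimension. Har-Peled and Zheng \cite{HZ} nevertheless obtained the ratio $\tilde O(\sqrt{\opt})$ in the plane. Their tool is a \emph{weak $(1/r)$-cutting} of a family of hyperplanes: an arrangement in which every open cell meets at most a $1/r$ fraction of the family.

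\paragraph{Hardness of related problems:} Covering points by lines becomes an instance of \halv when each point is replaced by two nearby points. This problem is NP-hard \cite{MT} and APX-hard \cite{KAR}, and a recent preprint \cite{Lines} rules out constant factors for the dual problem of hitting lines by points. Elbassioni, Gajjala and Ray \cite{EGR} prove hardness of approximation for hitting halfspaces with a supplied set of candidate points. All these problems have bounded VC-dimension, so their hardness cannot exceed $O(\log\opt)$.

\subsection{Motivation and contributions}
We ask how far the guarantee of \cite{CQZ} can be improved. One may try to remove the slack, or to replace $m$ by $\opt$. We show that each improvement is possible alone and that, under standard assumptions, they are not possible together in any fixed dimension $d\ge2$. Below, $\delta>0$ is an arbitrarily small constant.

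\begin{itemize}
\item For fixed $d$ there are randomized polynomial-time algorithms with ratio $O(\log\opt)$ for any fixed positive slack, and with ratio $(1+\delta)\ln m+O(\log\opt)$ for no slack (Section~\ref{sec:alg}). The second answers the question of \cite{CQZ} for \halv.
\item In $\R^3$, \halv encodes arbitrary \setcover instances, with $\opt$ polynomial in the number of sets (Section~\ref{sec:space}). Hence the ratio $(1-\delta)\ln m$ is NP-hard even when $\opt\le m^\delta$, and the coefficient of $\ln m$ above is optimal. Under the Exponential Time Hypothesis (ETH) no polynomial-time algorithm has ratio $2^{(\log\opt)^{1-\delta}}$. The construction also shows, unconditionally, that weak $(1/r)$-cuttings in $\R^3$ can require $\Omega(r^{7/6})$ planes.
\item In the plane, unless NP has quasi-polynomial time algorithms, the best ratio in terms of $m$ is $\Omega(\log m)$, and the ratio $(\log\opt)^{2-\delta}$ is impossible (Section~\ref{sec:plane}).
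\end{itemize}

The lower bounds do not apply to a fixed positive slack. They extend to randomized algorithms under the randomized versions of the assumptions.

The obstacle in both reductions is that every hyperplane is available. It is easy to draw a convex set that barely crosses a prescribed subfamily of some intended hyperplanes. But a hyperplane through its middle cuts it whatever the subfamily is. We therefore let each intended hyperplane graze many convex sets of very different sizes. A displacement that reaches the middle of one set is then too large or too small for most of the others. Widely separated scales and planar images of high-dimensional grids have both been used in lower bounds for weak $\eps$-nets \cite{BMN,Alon}.

\section{Background}
We write $[k]=\{1,\ldots,k\}$ and read $\log x$ as $\max\{1,\log_2x\}$. It is convenient to say that the line $y+sx=b$ has \emph{slope} $s$ and \emph{intercept} $b$.

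\paragraph{Nets:} Let $\mathcal H$ contain one hyperplane for each partition of the input points that a hyperplane can induce. It has $n^{O(d)}$ members and can be listed in polynomial time for fixed $d$. For $x\in\R_+^{\mathcal H}$ let $x(p,q)$ be the total weight of the hyperplanes that separate $p$ from $q$.

\begin{lemma}\label{lem:net}
Let $\sum_hx_h\le B$, where $B\ge1$, and let $0<\tau\le1/2$. In expected polynomial time one can find $O(\frac{dB}{\tau}\log\frac B\tau)$ hyperplanes that separate all pairs of input points with $x(p,q)\ge\tau$.
\end{lemma}
\begin{proof}
Any $s$ hyperplanes form at most $\sum_{j\le d}\binom sj$ cells, and the cells of $p$ and $q$ determine which of them separate $p$ from $q$. So these ranges have VC-dimension $O(d)$. By the $\eps$-net theorem \cite{HW,BEHW}, a sample of the stated size drawn in proportion to $x$ succeeds with constant probability. Success is easy to test.
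\end{proof}

\paragraph{From splitting to halving:} A hyperplane \emph{splits} a finite set if the set has points strictly on both sides of it. Our reductions construct sets that have to be split.

\begin{lemma}\label{lem:pad}
Given sets $V_1,\ldots,V_m\subset\R^d$ of size at least two, one can construct sets $P_i$ of size $2|V_i|-2$ with the following properties. If $t$ hyperplanes split all the $V_i$ then $\opt\le t+1$. Every solution for $P_1,\ldots,P_m$, even with slack less than $1/\max_i|P_i|$, splits all the $V_i$.
\end{lemma}
\begin{proof}
Take a hyperplane $h_0$ with all the $V_i$ on one side, and add to each $V_i$ some $|V_i|-2$ points on the other side. Then $|P_i|/2=|V_i|-1$, so $V_i$ cannot lie in one cell of a solution. Conversely, $h_0$ and the $t$ hyperplanes, perturbed to avoid the points, form a solution.
\end{proof}

\paragraph{Sources of hardness:} We use the following known results.

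\begin{theorem}\label{thm:sc}
Fix $\delta>0$ and consider \setcover with $N$ sets and $u$ elements.
\begin{itemize}
\item[(i)] \cite{DS,Mos} It is NP-hard to approximate within $(1-\delta)\ln u$, even if $N\le u^\delta$.
\item[(ii)] \cite{Nelson} Under ETH it has no polynomial-time $2^{(\log N)^{1-\delta}}$-approximation.
\end{itemize}
\end{theorem}

The bound on $N$ in (i) comes with the reduction in \cite{Mos}. Its sets are the vertex-label pairs of a projection game, and its universe is an arbitrarily large power of the size of that game.

A \emph{projection game} is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[L]\to[L]$ on each edge. A labeling of the vertices from $[L]$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. The \emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{theorem}[\cite{ALMSS,Raz}, see \cite{Feige}]\label{thm:raz}
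There is a constant $\gamma\in(0,1)$ such that, for $L$ any power of $7$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\log L)}$ into a projection game on a simple biregular graph. The value is $1$ if the formula is satisfiable and at most $L^{-\gamma}$ otherwise.
\end{theorem}

\begin{lemma}[\cite{NSS}]\label{lem:univ}
For $k\le L$ one can construct, in time $2^{O(k)}L^{O(1)}$, a family $\mathcal W$ of $2^{O(k)}\log L$ subsets of $[L]$ whose intersections with any $k$-subset of $[L]$ include all of its $2^k$ subsets.
\end{lemma}

\section{Approximating \halv}\label{sec:alg}
This section gives the two upper bounds against which our lower bounds are measured.

\begin{theorem}\label{thm:slack}
For fixed $d$ and any $0<\eps\le1/2$, a solution with slack $\eps$ and size $O(\frac d\eps\log\frac{\opt}{\eps})\cdot\opt$ can be found in expected polynomial time.
\end{theorem}
\begin{proof}
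Minimize $\sum_hx_h$ over $x\ge0$ subject to $\sum_{q\in P_i}\min\{1,x(p,q)\}\ge|P_i|/2$ for all $i$ and $p\in P_i$. This is a linear program of value at most $\opt$. Apply Lemma~\ref{lem:net} with $\tau=\eps$. Points left in the cell of $p$ contribute at most $\eps|P_i|$ to the sum, so at least $(1/2-\eps)|P_i|$ points lie outside that cell.
\end{proof}

\begin{theorem}\label{thm:exact}
For fixed $d$ and any $0<\delta\le1$, a solution with no slack and size $\big((1+\delta)\ln m+O(\frac d\delta\log\frac{\opt}{\delta})\big)\cdot\opt$ can be found in expected polynomial time.
\end{theorem}

We combine knapsack-cover inequalities with rounding inside the Ellipsoid method, a scheme due to \cite{CFLP} and used for partial covering in \cite{BGKR,IV,CQZ}. There is a constraint for every point, which suggests a loss of $\log n$. We avoid it because a set that is not halved violates the constraints of most of its points.

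Call a cell \emph{heavy} for $P_i$ if it contains more than half of $P_i$. Let $Q\subseteq P_i$ have excess $\rho=|Q|-\lfloor|P_i|/2\rfloor\ge1$, let $p\in Q$, and let $S_h$ be the set of points of $Q$ that $h$ separates from $p$. Every solution satisfies
\begin{equation}\label{eq:kc}
\sum_{h}\min\{\rho,|S_h|\}\,x_h\ge\rho .
\end{equation}
Put $\tau=\delta/4$. For $B=1,2,\ldots$ run the Ellipsoid method on the system consisting of $x\ge0$, $\sum_hx_h=B$ and all inequalities \eqref{eq:kc}. A point $x$ that meets the first two conditions is treated as follows.
\begin{enumerate}
\item Compute a set $D$ of hyperplanes by Lemma~\ref{lem:net}. Each $P_i$ has at most one heavy cell in the arrangement of $D$. If it has one, let $Q_i$ be its set of points in that cell.
\item If \eqref{eq:kc} fails for some $Q_i$ and $p\in Q_i$, return this inequality as a cut.
\item Otherwise stop the search. Add to $D$ a sample of $t=\lceil B(1-\tau)^{-2}\ln(4m/\tau)\rceil$ hyperplanes drawn independently from $x/B$. Redraw the sample until the result is a solution.
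\end{enumerate}
The system is feasible for $B=\opt$, so Step 3 is reached for some $B\le\opt$. Since $(1-\tau)^{-2}\le1+\delta$, the size $|D|+t$ is as claimed. The next lemma completes the proof.

\begin{lemma}
Each sample in Step 3 yields a solution with probability at least $1/2$.
\end{lemma}
\begin{proof}
Fix $Q_i$ and $p\in Q_i$. Choose $S'_h\subseteq S_h$ of size $\min\{\rho,|S_h|\}$, and let $S$ be the union of the sets $S'_h$ drawn so far. Every $q\in Q_i$ has $x(p,q)<\tau$. Thus, while $|S|<\rho$,
\[\sum_hx_h|S'_h\setminus S|\ge\rho-\tau|S|\ge(1-\tau)\rho .\]
Let $Z_j$ be the increase of $|S|/\rho$ in draw $j$ if $|S|<\rho$ before that draw, and let $Z_j=1$ otherwise. Then $Z_j\in[0,1]$, and its mean given the earlier draws is at least $(1-\tau)/B$. Since $\tau^z\le1-(1-\tau)z$ on $[0,1]$,
\[\E\big[\tau^{Z_1+\cdots+Z_t}\big]\le e^{-t(1-\tau)^2/B}\le\tau/(4m).\]
If $p$ ends in a heavy cell then $\sum_jZ_j<1$. By Markov's inequality this has probability at most $1/(4m)$. A final heavy cell for $P_i$ contains more than half of $Q_i$, so one exists with probability at most $1/(2m)$. Now sum over $i$.
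\end{proof}

\section{Hardness in three dimensions}\label{sec:space}
Here we show that \halv in $\R^3$, and hence in every higher dimension, can simulate any set system.

\begin{theorem}\label{thm:space}
A \setcover instance with $N\ge2$ sets, $u$ elements and optimum $\kappa$ can be transformed in polynomial time into $m=N^{22}u$ sets in $\R^3$, of at most $2N$ points each, such that
\begin{itemize}
\item[(i)] $\opt\le(1+2/N)\,\kappa N^{12}$, and
\item[(ii)] any solution with $t$ planes, even with slack $1/(3N)$, yields in polynomial time a set cover of size at most $(1+O(1/N))\,t/N^{12}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:space}
Fix $\delta\in(0,1)$ and $d\ge3$. It is NP-hard to approximate \halv within $(1-\delta)\ln m$, even if $\opt\le m^\delta$. Under ETH it has no polynomial-time $2^{(\log\opt)^{1-\delta}}$-approximation.
\end{corollary}
\begin{proof}
We may assume that $N$ is large. The reduction loses a factor $1+O(1/N)$ and has $\opt\le2N^{13}$. If $N\le u^{\delta/30}$, then $\opt\le m^\delta$ and $(1-\delta)\ln m\le(1-8\delta/30)\ln u$. Also $2^{(\log\opt)^{1-\delta}}=o(2^{(\log N)^{1-\delta/2}})$. Apply the two parts of Theorem~\ref{thm:sc}.
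\end{proof}

Taking $\eps=1/(3N)$ shows in the same way that, under ETH, the factor $1/\eps$ in Theorem~\ref{thm:slack} cannot be replaced by any power of $\log(1/\eps)$. We now prove Theorem~\ref{thm:space}.

\paragraph{A grid on a cubic surface:} Let $N<X\le Y$ be integers, let $H=2XY$, and consider the sheared grid
\[G=\{(v+Yy,\;y): y\in[X],\ v\in[Y]\}\subseteq[H]^2 .\]
Its $XY$ points have distinct first coordinates. Give $i\in[N]$ the slope $a_i=1/(i-Y)$. A line of this slope is a level set of $v+iy$. It contains at most $X$ points of $G$, and $Y+NX$ such lines cover $G$.

Lift the point $c=(x,y)$ to $\Phi(c)=(x,\,x^2+y,\,xy)$. With the line $y+ax=b$ associate the affine function $F_{a,b}(p)=p_3+ap_2+(a^2-b)p_1-ab$ on $\R^3$. Then
\begin{equation}\label{eq:factor}
F_{a,b}(\Phi(x,y))=(x+a)(y+ax-b).
\end{equation}
So the lift of the line lies in the plane $F_{a,b}=0$. No three points of this lift are collinear, because their first two coordinates lie on a parabola.

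\paragraph{The sets to be split:} For a polynomial $f(a)=\alpha a^2+\beta a+\theta$ and $c=(x,y)$, put $w_c(f)=(\alpha,\ \beta+x\alpha,\ \theta+y\alpha)$. If $c$ lies on the line $y+ax=b$, then substitution gives
\begin{equation}\label{eq:cone}
F_{a,b}\big(\Phi(c)+\lambda w_c(f)\big)=\lambda f(a)\qquad\text{for all real }\lambda .
\end{equation}
Let $\eta=1/(2H^4)$, let $f_0=1$, and let $f_i(a)=(a-a_i)^2-\eta$ for $i\in[N]$. The $a_i$ and the slopes of lines through two points of $G$ are fractions with numerator and denominator at most $H$ in absolute value. For such a slope $a$ we have $f_i(a)\ge\eta$, except that $f_i(a_i)=-\eta$.

Let $\mu=H^{-c_0}$, where $c_0$ is a large absolute constant. Assign to the points $c\in G$ distinct \emph{scales} $\mu_c\in\{\mu,\mu^2,\ldots,\mu^{XY}\}$. For $T\subseteq[N]$ define
\[V(c,T)=\{\Phi(c)+\mu_cw_c(f_i): i\in T\cup\{0\}\}.\]
By \eqref{eq:cone}, if $i\in T$ then the plane of the line through $c$ with slope $a_i$ splits $V(c,T)$. The key lemma says that an arbitrary plane can do little more than one of these.

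\begin{lemma}\label{lem:plane}
There is $Q=O(Y^{2/3})$ with the following property. For each plane $h$ one can compute at most $Q$ \emph{exceptional} points of $G$, and at most one line $\ell(h)$, such that if $c$ is not exceptional and $h$ meets $\conv V(c,T)$, then $\ell(h)$ passes through $c$ and has slope $a_i$ for some $i\in T$.
\end{lemma}
\begin{proof}
Write $A\lesssim B$ for $A\le H^{O(1)}B$, where the exponent does not depend on $c_0$. Let $G(h)$ be the set of $c\in G$ for which $h$ meets $\conv V(c,[N])$. The lifts of these points are integer points of norm $\lesssim1$ at distance $\lesssim\mu$ from $h$. A nondegenerate lattice tetrahedron has volume at least $1/6$. So for large $c_0$ the lifts lie in a common plane $h'$.

Consider the points $(x,y)$ whose lifts lie in $h'$. If the equation of $h'$ does not involve $p_3$, they form a parabola or a vertical line. Otherwise the equation can be written as $F_{a,b}=\theta$, and by \eqref{eq:factor} they form a hyperbola unless $\theta=0$. A vertical line contains at most one point of $G$. A strictly convex curve contains $O(Y^{2/3})$ points of $[Y]^2$ \cite{Jarnik}, and $G$ is an invertible linear image of a subset of $[Y]^2$. So we can choose $Q=O(Y^{2/3})$, with $Q\ge4$, to bound the number of points of $G$ on any parabola or hyperbola. If $|G(h)|\le Q$, declare all of $G(h)$ exceptional.

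In the remaining case $h'$ is the plane $F_{a,b}=0$. By \eqref{eq:factor}, all points of $G(h)$ but at most one lie on the line $y+ax=b$. Take this line as $\ell(h)$ and declare the other point exceptional. Three noncollinear lifted points of $h'$ are at distance $\lesssim\mu$ from $h$, so the angle between $h$ and $h'$ is $\lesssim\mu$. Hence $h$ is the zero set of an affine function $F$ with $\nabla F=\nabla F_{a,b}+\xi$ and $|\xi|\lesssim\mu$. For $c\in G\cap\ell(h)$, equation \eqref{eq:cone} gives
\[F\big(\Phi(c)+\mu_cw_c(f_i)\big)=F(\Phi(c))+\mu_c\big(f_i(a)+\xi\cdot w_c(f_i)\big).\]
If $i=0$ or $a_i\ne a$, the factor multiplying $\mu_c$ is at least $\eta/2$ and is $\lesssim1$.

Call $c\in G\cap\ell(h)$ \emph{deep} if $h$ meets $\conv V(c,\{i:a_i\ne a\})$. The last display shows that $\mu_c\lesssim|F(\Phi(c))|\lesssim\mu_c$ for every deep $c$. Suppose that four points are deep, and let $c$ have the largest scale among them. Then $\Phi(c)$ is an affine combination of the other three lifts, with coefficients $\lesssim1$ in absolute value. This gives $\mu_c\lesssim|F(\Phi(c))|\lesssim\mu\cdot\mu_c$, which is false for large $c_0$. So at most three points are deep, and we declare them exceptional too.
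\end{proof}

\begin{lemma}\label{lem:count}
Let $\mathcal T$ be a family of nonempty subsets of $[N]$. If $\mathcal T$ has a hitting set of size $\kappa$, then $\kappa(Y+NX)$ planes split all sets $V(c,T)$ with $c\in G$ and $T\in\mathcal T$. From any $t$ planes that meet the convex hulls of all these sets one can compute a hitting set of size at most $\frac tY(1+\frac{NQ}X)$.
\end{lemma}
\begin{proof}
For each $i$ in the hitting set, cover $G$ by lines of slope $a_i$ and take their planes. This proves the first claim. For the second, let $I(c)$ be the set of $i$ such that some $\ell(h)$ passes through $c$ with slope $a_i$. Then $\sum_c|I(c)|\le tX$. At least $XY-tQ$ points $c$ are exceptional for none of the planes, and for them $I(c)$ is a hitting set by Lemma~\ref{lem:plane}. Let $\kappa'$ be the smallest size among these hitting sets and $[N]$. Then $tX\ge\kappa'(XY-tQ)\ge\kappa'XY-NtQ$.
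\end{proof}

To obtain Theorem~\ref{thm:space}, let $\mathcal T$ list, for each element, the indices of the sets that contain it. Take $X=N^{10}$ and $Y=N^{12}$, so that $NX/Y=1/N$ and $NQ/X=O(1/N)$. Apply Lemmas~\ref{lem:count} and~\ref{lem:pad}. All coordinates are rationals with $N^{O(1)}$ bits, and the proof is complete.

A different choice of parameters gives a bound that needs no complexity assumption.

\begin{corollary}
For infinitely many $r$ there is a family of planes in $\R^3$ for which every weak $(1/r)$-cutting has $\Omega(r^{7/6})$ planes.
\end{corollary}
\begin{proof}
Take $N$ even, $X=N^5$, $Y=N^6$ and $r=5Y$. The family consists of the planes of the lines of slopes $a_1,\ldots,a_N$ that meet $G$. It has at most $2NY$ members. If $|T|=N/2$ then $\conv V(c,T)$ meets at least $N/2>2NY/r$ of them, so it must meet a plane of the cutting. Hitting all such $T$ takes more than $N/2$ indices, and $NQ/X=O(1)$. By Lemma~\ref{lem:count} the cutting has $\Omega(NY)$ planes.
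\end{proof}

\section{Hardness in the plane}\label{sec:plane}
We now show that the price of removing the slack is already visible for lines.

\begin{theorem}\label{thm:plane}
There is a constant $c_1>0$ such that the following holds for every $\delta\in(0,1/2)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. \halv in the plane has no polynomial-time $(c_1\log m)$-approximation, even on instances with $\log\opt\le(\log m)^{1/2+\delta}$. Consequently it has no polynomial-time $(\log\opt)^{2-\delta}$-approximation.
\end{theorem}

The second claim follows from the first applied with $\delta/4$. The construction of Section~\ref{sec:space} used many concurrent planes that bound a common cell, and concurrent lines cannot do this. We instead perturb concurrent lines so that they become tangent to a parabola. This provides far fewer scales, too few to handle all the sets of a \setcover instance at one point. So we first lay out a projection game in such a way that each point involves the labels of only two vertices. The idea of copying sets and arguing about pairs of copies goes back to \cite{KAR}.

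\subsection{Laying out a projection game}
Let $k$ be a large integer, which will be the gap up to a constant. Let $C=\lceil3/\gamma\rceil$, let $L$ be the least power of $7$ with $L\ge k^{60C^2}$, and take the game of Theorem~\ref{thm:raz}. Replace each left vertex by $L|V|$ copies, each right vertex by $L|U|$ copies, and each edge by a complete bipartite graph. Shift the label names of the $j$th copy of each right vertex cyclically by $j$. The value is unchanged, as one sees by picking a random copy of each vertex. Now both sides have the same size $N$, and the graph is $\Delta$-regular with $\Delta\ge2$. Moreover, for fixed $u$ and $a$, the label $\pi_{uv}(a)$ is uniform in $[L]$ when $v$ is a random neighbor of $u$.

Choose a prime $M\in(2N^5,4N^5]$. Identify $U$ and $V$ with subsets of $\mathbb F_M$ so that every line of $\mathbb F_M^2$ containing three points of $U\times V$ is parallel to an axis. To do so, fix $U$ and choose the members of $V$ one at a time; each choice has to avoid at most $N^5+N$ values. Every line of $\mathbb F_M^2$ then contains at most $\Delta$ edges.

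Put $A=4ML$. Let $X\ge A^C$ be a multiple of $M$, to be fixed later, and put $Y=AX$, $R=NY/M$ and $Z=2Y/M$. The \emph{base points} of an edge $uv$ are the $XY/M^2$ points $(x,y)\in[X]\times[Y]$ with $y\equiv u$ and $x+y\equiv v\pmod M$. Let $G$ be the set of all base points. The integer points of a line run periodically through a line modulo $M$. Therefore
\begin{equation}\label{eq:rich}
\text{a nonvertical line has at most }\tfrac{\Delta X}M=\tfrac{|G|}R\text{ base points, and a vertical line at most }\tfrac{A|G|}R .
\end{equation}

Give the left label $a$ the slope $s_a=Ma$, and the right label $b$ the slope $s'_b=1+M(2L+b)$. These are distinct members of $[A]$. A \emph{$(u,a)$-line} has slope $s_a$ and an intercept in $[2Y]$ congruent to $u$ modulo $M$. A \emph{$(v,b)$-line} is defined in the same way from $s'_b$ and $v$. We call all these lines \emph{labeled}. There are $Z$ of each kind. At a base point of $uv$, the line of slope $s_a$ is a $(u,a)$-line and the line of slope $s'_b$ is a $(v,b)$-line.

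Given a set $F$ of labeled lines, call a base point of $uv$ \emph{consistent} if it lies on lines of $F$ with slopes $s_a$ and $s'_{\pi_{uv}(a)}$ for some $a$.

\begin{lemma}\label{lem:lattice}
If the game has value at most $L^{-\gamma}$, $k$ is large enough, and $|F|\le kR$, then at most a quarter of the base points are consistent.
\end{lemma}
\begin{proof}
For a vertex $w$ let $p_{w,a}$ be the fraction of $(w,a)$-lines that are in $F$. These numbers sum to at most $kN/2$. Delete the lines of every vertex with $\sum_ap_{w,a}>k^2$. This affects at most a $1/(2k)$ fraction of the edges. Put $\tau=L^{-\gamma/2}$, and call a right pair $(v,b)$ \emph{dense} if $p_{v,b}>\tau$ and \emph{sparse} otherwise.

\emph{Dense pairs.} Label the vertices independently, giving $w$ the label $a$ with probability at least $p_{w,a}/k^2$. This shows that $\E_{uv}\sum_ap_{u,a}\,p_{v,\pi_{uv}(a)}\le k^4\tau^2$. A $(u,a)$-line has at most $X/M$ base points of a given edge, so those in $F$ contain at most a $2p_{u,a}$ fraction of its base points. Hence at most a $2k^4\tau$ fraction of $G$ is consistent through a dense pair.

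\emph{Sparse pairs.} Fix $(u,a)$. Let $I$ be the set of intercepts of the $(u,a)$-lines, and let $I_F\subseteq I$ correspond to those in $F$. The numbers $q_b=s'_b-s_a$ lie in $[A/4,A]$ and are prime to $M$. For a neighbor $v$ with $\pi_{uv}(a)=b$ and $(v,b)$ sparse, define a function on the integers by
\[\varphi_v(\beta)=\frac{q_b}Z\cdot\#\{(v,b)\text{-lines of }F\text{ with intercept}\equiv\beta\!\!\pmod{q_b}\}.\]
Put $\varphi_v=0$ if $(v,b)$ is dense. This function has period $q_b$, mean at most $\tau$, and values in $[0,2]$. The lines of slopes $s_a$ and $s'_b$ through a base point determine it, and their intercepts are congruent modulo $q_b$. So the fraction of base points of $uv$ that are consistent through $a$ and a sparse pair is at most
\begin{equation}\label{eq:sparse}
\frac{M^2}{XY}\sum_{\beta\in I_F}\frac Z{q_b}\varphi_v(\beta)\le\frac{16}Z\sum_{\beta\in I_F}\varphi_v(\beta).
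\end{equation}
Let $\bar\varphi_b$ be the average of $\varphi_v$ over the neighbors with $\pi_{uv}(a)=b$. Then $\E_v\varphi_v=\frac1L\sum_b\bar\varphi_b$. Put $\lambda=k^{-3}$ and $S_b=\{\beta:\bar\varphi_b(\beta)>\lambda\}$. The set $S_b$ is a union of at most $\tau q_b/\lambda$ residue classes modulo $q_b$. Call $\beta$ \emph{bad} if it lies in more than $\lambda L$ of the sets $S_b$. If $\beta$ is not bad then $\E_v\varphi_v(\beta)\le3\lambda$.

We claim that at most an $L^{-5/4}$ fraction of $I$ is bad. Given this, average \eqref{eq:sparse} over $v$ and sum over $a$. The result is at most $16\sum_a(3\lambda p_{u,a}+2L^{-5/4})\le48/k+32L^{-1/4}$. The total fraction of consistent points is then at most $1/(2k)+2k^4\tau+48/k+32L^{-1/4}$, which tends to zero.

To prove the claim let $D=k^7$, and call $(b_1,\ldots,b_C)\in[L]^C$ \emph{spread} if $\gcd(q_{b_i},q_{b_j})\le D$ whenever $i\ne j$. For any $e$, the labels $b$ with $e\mid q_b$ lie in one class modulo $e$. So $e$ divides both $q_b$ and $q_{b'}$ for at most $(2L/e)^2$ ordered pairs with $b\ne b'$. The number of ordered pairs with gcd above $D$ is thus at most $L+4L^2/D\le5L^2/D$. Let $\beta$ be bad. A random tuple from $\{b:\beta\in S_b\}$ fails to be spread with probability at most $5C^2/(D\lambda^2)\le1/2$. So $\beta\in\bigcap_iS_{b_i}$ for at least $(\lambda L)^C/2$ spread tuples.

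For a spread tuple, the least common multiple $q$ of the $q_{b_i}$ satisfies $D^{-C^2}\prod_iq_{b_i}\le q\le A^C\le Z$. The set $\bigcap_iS_{b_i}$ is a union of at most $\prod_i(\tau q_{b_i}/\lambda)$ classes modulo $q$, and each class has at most $2Z/q$ members in $I$. It therefore contains at most a $2(\tau/\lambda)^CD^{C^2}$ fraction of $I$. By double counting, the fraction of bad $\beta$ is at most
\[4\tau^C\lambda^{-2C}D^{C^2}\le4L^{-3/2}k^{13C^2}\le L^{-5/4}.\qedhere\]
\end{proof}

\subsection{Parabolas at many scales}
Each base point will be replaced by a copy of the following gadget. We need about $k$ scales, and we obtain them from about $\sqrt k$ coordinates by assigning a scale to each \emph{pair} of coordinates. The same use of quadratic polynomials underlies Reed--Muller locally decodable codes with three queries (see \cite{Yek}). It is the source of the exponent $2$ in Theorem~\ref{thm:plane}.

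Let $r_0$ be least with $J=\binom{r_0}2\ge k$. Put $r=r_0+\lceil\log A\rceil$ and $K=(rA)^r$. We now fix $X=MJK$, which exceeds $A^C$ for large $k$, and put $B=100Y^4$. Assign the numbers $B,B^2,\ldots,B^J$ bijectively to the pairs $i<j\le r_0$, and call them $\mu_{ij}$. For $s\in\R$ and $w\in\R^r$ let
\[\Psi(s,w)=\sum_{i\le r}B^{J+r+i}w_i+\sum_{i\le r}B^{J+i}w_i(w_i-s)+\sum_{i<j\le r_0}\mu_{ij}w_iw_j .\]
A \emph{site} is a pair $\sigma=(z,g)$, where $z\in[rA]^r$ and $g\in\{0,1\}^r$ has exactly two ones among its first $r_0$ coordinates. If they are in positions $i<j$, the \emph{scale} of the site is $\mu_\sigma=\mu_{ij}$. There are $KJ2^{r-r_0}\ge KJA$ sites. Since $g_i(g_i-1)=0$, the function $s\mapsto\Psi(s,z+sg)$ is quadratic with leading coefficient $\mu_\sigma$.

Let $f_0(s)=s^2+1$, and let $f_a(s)=(s-a)^2-1/(2Y^2)$ for $a\in[A]$. These polynomials are monic. So there is a unique point $v_\sigma(a)=(x,y)$ such that
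\begin{equation}\label{eq:point}
y+sx=\Psi(s,z+sg)-\mu_\sigma f_a(s)\qquad\text{for all }s.
\end{equation}
For $T\subseteq[A]$ let $V_\sigma(T)=\{v_\sigma(a):a\in T\cup\{0\}\}$, and write $V_\sigma=V_\sigma([A])$. For a finite set $V$ let $I_s(V)$ be the interval of intercepts of the lines of slope $s$ that meet $\conv V$.

\begin{lemma}\label{lem:gadget}
Let $s=p/q$ for integers $|p|\le Y$ and $1\le q\le Y$, and let $b$ be real.
\begin{itemize}
\item[(i)] For each $a\in[A]$, at most $3K$ lines of slope $a$ suffice to split $V_\sigma(T)$ for all $\sigma$ and all $T\ni a$.
\item[(ii)] Each $I_s(V_\sigma)$ has length at most $6Y^2B^J$. It is within distance $B^{J+1}$ of $b$ for at most a $1/K$ fraction of the sites.
\item[(iii)] $I_s(V_\sigma([A]\setminus\{s\}))$ is within distance $1$ of $b$ for at most a $1/(KJ)$ fraction of the sites.
\item[(iv)] The projection of $\conv V_\sigma$ to the $x$-axis is within distance $1$ of $b$ for at most one site.
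\end{itemize}
\end{lemma}
\begin{proof}
We have $-1\le f_a(s)\le5Y^2$. Also $f_a(s)\ge1/(2Y^2)$, except that $f_a(a)<0$ for $a\in[A]$.

(i) By \eqref{eq:point}, the line of slope $a$ and intercept $\Psi(a,z+ag)$ strictly separates $v_\sigma(a)$ from the rest of $V_\sigma$. The vector $z+ag$ takes at most $(rA+A)^r\le3K$ values.

(ii) The length bound follows from \eqref{eq:point}. Suppose the interval is within $B^{J+1}$ of $b$, and put $w=z+sg$. Since $|w_i|\le2Y$, the first sum in $\Psi(s,w)$ is within $18Y^2B^{J+r}$ of $b$. Suppose two such sites had $w\ne w'$. Then $q(w-w')$ would be a nonzero integer vector with entries less than $B$ in absolute value. The two first sums would differ by at least $B^{J+r+1}/Y>36Y^2B^{J+r}$, a contradiction. So all these sites have the same $w$, and among them $g$ determines $z$.

(iii) By the proof of (ii), these sites also share one $w$. By \eqref{eq:point}, each satisfies
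\[\mu_\sigma/(4Y^2)\le\Psi(s,w)-b\le6Y^2\mu_\sigma .\]
As $B>24Y^4$, this determines $\mu_\sigma$. At most $2^{r-r_0}$ choices of $g$ remain.

(iv) The $x$-coordinate of $v_\sigma(a)$ is the coefficient of $s$ in \eqref{eq:point}. It is within $6YB^J$ of
\[\sum_iB^{J+r+i}g_i+\sum_iB^{J+i}(2g_i-1)z_i .\]
Different sites give different multiples of $B^{J+1}$ here, and $B^{J+1}>12YB^J+2$.
\end{proof}

\subsection{The reduction}
We encode the constraints as Lund and Yannakakis \cite{LY} do. Take $\mathcal W$ from Lemma~\ref{lem:univ}. For a base point $c$ of the edge $uv$ and $W\in\mathcal W$, define the nonempty set of slopes
\[T(c,W)=\{s_a:\pi_{uv}(a)\in W\}\cup\{s'_b:b\notin W\}.\]
Let $D_0\ge1$ be the least integer that bounds the absolute values of all coordinates in the gadget, and put $\Lambda=100YD_0^2$. The sets to be split are $\Lambda c+V_\sigma(T(c,W))$, for all $c\in G$, all sites $\sigma$ and all $W\in\mathcal W$.

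\begin{lemma}\label{lem:yes}
If the game has value $1$, then $12KR$ lines split all the sets. For any game, $12KRL$ lines suffice.
\end{lemma}
\begin{proof}
A labeling selects $2NZ=4R$ labeled lines. If it satisfies every edge, then each $T(c,W)$ contains the slope of a selected line through $c$. Replace each selected line $y+sx=\beta$ by the lines $y+sx=\Lambda\beta+\psi$, where $\psi$ ranges over the intercepts from Lemma~\ref{lem:gadget}(i). For the second claim, select all labeled lines.
\end{proof}

\begin{lemma}\label{lem:no}
If the game has value at most $L^{-\gamma}$ and $k$ is large enough, then more than $kKR/8$ lines are needed to meet the convex hulls of all the sets.
\end{lemma}
\begin{proof}
Say that a line $h$ \emph{touches} $(c,\sigma)$ if it meets $\Lambda c+\conv V_\sigma$. Let $G(h)$ be the set of base points in the pairs that $h$ touches. These integer points become collinear when each coordinate is moved by at most $D_0/\Lambda$. Such a move changes the determinant of a triple by at most $16YD_0/\Lambda<1$, so they are already collinear. If $|G(h)|\ge2$, call the line through $G(h)$ the \emph{shadow} of $h$.

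A nonvertical shadow has a slope $s$ of the form in Lemma~\ref{lem:gadget}, and $h$ has an equation $y+\tilde sx=\tilde b$ with $|\tilde s-s|\le8YD_0/\Lambda\le1/D_0$. For $c=(x_c,y_c)$ put $b(c)=\tilde b-\Lambda(y_c+\tilde sx_c)$. If $h$ meets $\Lambda c+\conv V_\sigma(T)$, then $b(c)$ is within distance $1$ of $I_s(V_\sigma(T))$. For a vertical shadow the same argument, with the coordinates exchanged, applies to the projection on the $x$-axis.

Say that $h$ \emph{serves} $\sigma$ if it touches $(c,\sigma)$ for at least two base points $c$ and its shadow is nonvertical. We claim that $h$ serves at most a $1/K$ fraction of the sites. If it serves one, then the values $b(c)$ at two points of $G(h)$ differ by at most $6Y^2B^J+2$. Along the shadow $b(c)$ is affine in $x_c$, which is an integer in $[Y]$. So $b(c)$ varies by at most $8Y^3B^J\le B^{J+1}-1$ over $G(h)$. Any one of these values is therefore within $B^{J+1}$ of $I_s(V_\sigma)$ for every served $\sigma$. The claim follows from Lemma~\ref{lem:gadget}(ii).

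Say that $h$ \emph{spoils} a pair $(c,\sigma)$ that it touches if one of the following holds.
\begin{enumerate}
\item It touches no other pair with the site $\sigma$.
\item Its shadow is vertical.
\item Its shadow has slope $s$, and $h$ meets $\Lambda c+\conv V_\sigma([A]\setminus\{s\})$.
\end{enumerate}
Choose $c$ and $\sigma$ uniformly and independently. Each case has probability at most $1/(RKJ)$. For the first this holds because $|G|=R\Delta X/M\ge RKJ$. For the second and third, $c$ must lie on the shadow, and we combine \eqref{eq:rich} with parts (iv) and (iii) of Lemma~\ref{lem:gadget}.

Now suppose that at most $kKR/8$ lines meet all the hulls. Let $F_\sigma$ be the set of labeled lines that are shadows of those lines that serve $\sigma$. By the claim, $\E|F_\sigma|\le kR/8$. By \eqref{eq:rich}, the expected number of lines of $F_\sigma$ through $c$ is at most $k/8$. We bound the probabilities of four events.
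\begin{itemize}
\item The pair $(c,\sigma)$ is spoiled by some line: at most $3k/(8J)\le3/8$.
\item $|F_\sigma|>kR$: at most $1/8$.
\item More than $k$ lines of $F_\sigma$ pass through $c$: at most $1/8$.
\item $|F_\sigma|\le kR$ and $c$ is consistent for $F_\sigma$: at most $1/4$, by Lemma~\ref{lem:lattice}.
\end{itemize}
Fix a pair for which none occurs, and let $uv$ be the edge of $c$. The lines of $F_\sigma$ through $c$ give a set of labels $\pi_{uv}(a)$, from the slopes $s_a$, and a set of labels $b$, from the slopes $s'_b$. The two sets are disjoint and have at most $k$ members together. Some $W\in\mathcal W$ avoids the first and contains the second. Then no line of $F_\sigma$ through $c$ has its slope in $T(c,W)$.

One of our lines $h$ meets $\Lambda c+\conv V_\sigma(T(c,W))$. Since $h$ does not spoil $(c,\sigma)$, it serves $\sigma$, and its shadow passes through $c$ with a slope in $T(c,W)$. This shadow is a labeled line, so it belongs to $F_\sigma$. This is a contradiction.
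\end{proof}

We can now finish the proof of Theorem~\ref{thm:plane}. For a formula of size $\nu$ take $k=\lceil(\log\nu)^{3/\delta}\rceil$, and apply Lemma~\ref{lem:pad} to the sets above. We have $\log A=O(\log\nu\log k)=O(k^{\delta/2})$ and $r=O(\sqrt k)$. So $K$, $R$, $B$, $|G|$ and the number of sites all have logarithm $O(k^{1/2+\delta/2})$. By Lemma~\ref{lem:yes}, so does $\opt$. Since $2^k\le|\mathcal W|\le2^{O(k)}$, we have $\log m=\Theta(k)$, and $\log\opt\le(\log m)^{1/2+\delta}$ for large $\nu$. The coordinates have $k^{O(1)}$ bits, and the construction takes time $2^{O(k)}$, which is quasi-polynomial in $\nu$. Finally, $\opt\le13KR$ if the formula is satisfiable, and $\opt>kKR/8$ otherwise. The gap is $k/104=\Omega(\log m)$.

\section{Concluding Remarks}
The slack in the algorithm of \cite{CQZ} is not needed for an $O(\log m)$ ratio in fixed dimension. Under the assumptions above, it is needed for an $O(\log\opt)$ ratio in every dimension $d\ge2$. Several questions remain. In the plane there is a wide gap between our bound of $(\log\opt)^{2-\delta}$ and the $\tilde O(\sqrt{\opt})$ ratio of \cite{HZ}. Is a ratio polylogarithmic in $\opt$ possible there? Can Theorem~\ref{thm:plane} be based on $\mathrm P\ne\mathrm{NP}$? Our instances in $\R^3$ use coordinates with polynomially many bits, and it would be interesting to know the best ratio in terms of $\opt$ for points on a grid of side $\opt^{O(1)}$.

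\end{document}
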